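\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\title{Reputation under Censored Feedback: \\ A Short Proof of the Fluid-Limit Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arcaklioglu and Eksin study a seller whose public score registers every honest
disclosure of low quality but only a fraction $\gamma$ of its lies. Their main
theorem says that, in the fluid model, average sales over a horizon $T$ exceed
the best stationary value by at most $2/(\gamma T)$. We prove this with one
line of algebra and one integration, for every Borel purchase rule and with
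$1$ in place of $2$. The purchase rule is first bounded by an equal-revenue
curve and plays no further part, so it is never integrated or differentiated.
The same line of algebra applies to the stochastic model at adjustment speed
$\rho\in(0,1)$, where it shows that long-run sales exceed the best stationary
value by at most $\rho/((1-\rho)\gamma)$. This term does not depend on the
prior or on the purchase rule.
\end{abstract}

\section{Introduction}

A sender who is judged by a public score can treat the score as an asset.
Honest reports add to it, and lies turn it into sales. The sender must
therefore decide whether to keep the score steady or to raise it and run it
down in turns.

Take a seller of used goods on a rating platform. Admitting a defect costs a
sale and improves the rating. Hiding the defect may bring a sale, and harms the
rating only if someone notices. Arcaklioglu and Eksin \cite{ae2026} model this
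situation and prove that, in the fluid model of a slowly moving rating, no plan
does better in the long run than holding the rating at one level
\cite[Theorem~1]{ae2026}. Their argument expands the reward and the drift
around the lying rate that holds the score still, combines the two expansions
into an identity, and integrates the purchase rule to obtain a potential that
telescopes. To pass to a fixed adjustment speed, they bound the second
derivative of that potential and apply Taylor's theorem
\cite[Corollary~1]{ae2026}.

This paper starts from a different observation. To say that no stationary level
earns more than $V$ is to place a ceiling on demand at every score, and the
ceiling can replace demand from the first line on. What remains involves a
single affine function of the score, which we call \emph{distrust}. Selling
faster than $V$ makes distrust grow exponentially. Distrust is bounded, so this
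cannot go on.

\subsection{Related Work}

\paragraph{Reputation under censored feedback.} The model, the fluid-limit
theorem, the $O(\rho)$ bound at a fixed speed and the formula for the best
level are all due to \cite{ae2026}, and we know of no other proof of their
theorem. Their proof is already short, and its last step, the integration of an
exact derivative, is also ours. We remove the two expansions and the potential
built from the purchase rule. In the fluid model the saving is modest. It is
larger at a fixed speed, where the derivative estimates and the Taylor
remainder disappear too. Remark~\ref{rem:comparison} relates the two arguments
precisely.

\paragraph{Steady states in optimal control.} For a scalar problem that is
affine in the control, splitting the payoff into a function of the state and an
exact differential is classical. It underlies Miele's use of Green's theorem
\cite{miele1962} and the theory of most rapid approach paths
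\cite{spence1975, sethi1977}, and the identity in \cite{ae2026} is of this
kind. Our inequality \eqref{eq:key} is a dissipation inequality in the sense of
Willems \cite{willems1972}, a standard certificate that steady operation is
optimal \cite{angeli2012}.

\paragraph{Equal-revenue bounds.} In monopoly pricing, a demand curve whose
best revenue is $V$ lies below $\min\{1,V/\text{price}\}$; see, for example,
Hart and Nisan \cite[Appendix~A.3]{hart2017}. Braverman, Mao, Schneider and
Weinberg \cite{braverman2018} use this curve as the extreme case when they
compare a dynamic seller with a static one. We borrow the device, with the
stationary frequency of high signals in the role of the price. None of the
results cited in this section is used in our proofs.

\subsection{Contributions}

\begin{itemize}

\item \emph{The fluid bound.} We give a shorter proof of
\cite[Theorem~1]{ae2026} that covers all parameter values, initial scores and
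horizons, and every Borel purchase rule (Theorem~\ref{thm:fluid}).

\item \emph{A fixed adjustment speed.} For every Borel purchase rule and every
$\rho\in(0,1)$, the same inequality bounds the long-run gain over the best
stationary value by $\rho/((1-\rho)\gamma)$ (Theorem~\ref{thm:fixed}). For the
purchase rule of \cite{ae2026}, this term is smaller than theirs at some
parameter values and larger at others (Section~\ref{sec:numerical}).

\item \emph{The best level.} For that purchase rule and $\gamma<1$, working
with distrust gives the closed form of \cite[Lemma~2]{ae2026} without a
first-order condition (Proposition~\ref{prop:level}).

\end{itemize}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:analysis}
contains the proofs. Section~\ref{sec:numerical} compares constants, and
Section~\ref{sec:conclusion} concludes. An example in the Appendix shows that a
bound valid for all purchase rules cannot improve on the order $\rho/\gamma$.

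\section{General Model}\label{sec:model}

We follow the notation of \cite{ae2026}. In each period a sender holds a
product that is of high quality with probability $p_h\in(0,1)$, independently
of the past. High quality is always announced as high. Low quality is either
disclosed or misrepresented as high, and each misrepresentation is detected
independently with probability $\gamma\in(0,1]$.

\subsection{Trust Dynamics}

The score $r_t\in[0,1]$ adjusts at speed $\rho\in(0,1)$ according to
\begin{equation}
r_{t+1}=(1-\rho)r_t+\rho\lambda_t ,
\label{eq:update}
\end{equation}
where $\lambda_t=1$ after a disclosure, $\lambda_t=0$ after a detected lie, and
$\lambda_t=r_t$ in all other cases.

\subsection{Receivers, Strategies, and Objective}

A receiver never buys after a low signal, and buys with probability $q(r_t)$
after a high one. We allow any Borel function $q:[0,1]\to[0,1]$. The rule
analyzed in \cite{ae2026} is
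\begin{equation}
q(r)=\frac{p_hM}{p_hM+(1-p_h)(1-r)},
\label{eq:logit}
\end{equation}
where $M>0$ is the receivers' tolerance.

Given the history $\mathcal F_t$, a policy $\sigma$ chooses the probability
$u_t\in[0,1]$ of lying about a low-quality product. With $a_t$ the indicator of
a sale, its payoff is
\[
\mathcal J(\sigma,r_0):=\liminf_{T\to\infty}\frac1T\sum_{t<T}\E[a_t].
\]
Put $D(r):=1-(1-\gamma)r\in[\gamma,1]$. Then
$\E[a_t\mid\mathcal F_t]=\pi(r_t,u_t)$ and
$\E[r_{t+1}-r_t\mid\mathcal F_t]=\rho\,b(r_t,u_t)$, where
\[
\pi(r,u):=\bigl(p_h+(1-p_h)u\bigr)q(r),
\qquad
b(r,u):=(1-p_h)\bigl[1-r-uD(r)\bigr].
\]

\subsection{Fluid Model and Stationary Value}

The \emph{fluid model} is the equation
\begin{equation}
\dot r(t)=b\bigl(r(t),u(t)\bigr),\qquad r(0)\in[0,1],
\label{eq:fluid}
\end{equation}
driven by a measurable $u:[0,\infty)\to[0,1]$. It has the form
$\dot r=\alpha(1-r)-\beta r$ with bounded measurable $\alpha,\beta\ge0$, so it
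has a unique absolutely continuous solution. The solution stays in $[0,1]$,
since both $y=r$ and $y=1-r$ satisfy $\dot y+(\alpha+\beta)y\ge0$.

The lying rate $\hat u(r):=(1-r)/D(r)$ holds the score at $r$. The resulting
\emph{stationary value} and its supremum are
\[
\bar\pi(r):=\pi\bigl(r,\hat u(r)\bigr)=\frac{1-(1-p_h\gamma)r}{D(r)}\,q(r),
\qquad
V:=\sup_{r\in[0,1]}\bar\pi(r).
\]
Under \eqref{eq:logit} the supremum is a maximum.

\section{Analysis Under a General Purchase Rule}\label{sec:analysis}

Let $k:=1-p_h\gamma$, and call $\nu(r):=1-kr\in[p_h\gamma,1]$ the
\emph{distrust} at score $r$. Let $x:=p_h+(1-p_h)u$ be the probability of a
high signal. Since $\nu-p_hD=(1-p_h)(1-r)$, the definitions above read
\begin{equation}
\pi=xq,\qquad b=\nu-xD,\qquad \bar\pi=\nu q/D .
\label{eq:model}
\end{equation}

\subsection{Fluid Limit and Global Optimality}

\begin{theorem}[Fluid-limit bound]\label{thm:fluid}
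Let $p_h\in(0,1)$ and $\gamma\in(0,1]$, and let $q:[0,1]\to[0,1]$ be Borel.
Along any solution of \eqref{eq:fluid}, and for all $T>0$,
\[
\frac1T\int_0^T\pi\bigl(r(t),u(t)\bigr)\,dt\;\le\;V+\frac{r(0)}{\gamma T}.
\]
\end{theorem}

\begin{proof}
Let $w:=\min\{V/\nu,\,1/\gamma\}$, a continuous nonnegative function of the
score. Because $\bar\pi\le V$, $q\le1$ and $D\ge\gamma$, we have
$q/D\le w\le V/\nu$. Hence, by \eqref{eq:model},
\begin{equation}
\pi=xq\;\le\;w\,xD\;=\;w\,(\nu-b)\;\le\;V-w\,b .
\label{eq:key}
\end{equation}
Along the solution $b=\dot r$, so
\[
\int_0^T\pi\,dt\;\le\;VT+\int_{r(T)}^{r(0)}w(s)\,ds\;\le\;VT+\frac{r(0)}{\gamma}.
\qedhere
\]
\end{proof}

As $r(0)\le1$, the choice \eqref{eq:logit} gives \cite[Theorem~1]{ae2026},
whose error term is $2/(\gamma T)$.

\begin{remark}[Distrust compounds]\label{rem:log}
The cap $1/\gamma$ serves only to give the stated constant. With $w=V/\nu$,
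inequality \eqref{eq:key} becomes
\[
\pi-V\;\le\;\frac Vk\,\frac{d}{dt}\log\nu\bigl(r(t)\bigr).
\]
Every sale beyond the rate $V$ is thus paid for by growth in the logarithm of
distrust. That logarithm is confined to $[\log(p_h\gamma),0]$, so the long-run
sales rate is at most $V$.
\end{remark}

\begin{remark}[Relation to the original proof]\label{rem:comparison}
Inequality \eqref{eq:key} holds for any weight between $q/D$ and $V/\nu$. The
lower end is, up to sign, the shadow price of \cite{ae2026}, and with attention
to that sign it also yields the constant $r(0)/\gamma$. The advantage of our
weight is that it depends on the receivers only through the number $V$.

A constant weight does not suffice in general. Suppose that $q$ is
\eqref{eq:logit}, that $\bar\pi$ is maximal at some $r^*\in(0,1)$, and that
$\pi\le V-wb$ holds everywhere with $w$ constant. At $r^*$ this inequality is
affine in $u$ and tight at $\hat u(r^*)\in(0,1)$, so it is tight at $u=1$. Then
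$q(r)\le V+w(1-p_h)\gamma r$ on $[0,1]$ with equality at an interior point,
which is impossible because $q$ is strictly convex.
\end{remark}

\subsection{Fixed Adjustment Speed}

In the stochastic model the score moves in jumps. Raising $V$ slightly leaves
enough room in \eqref{eq:key} to evaluate the weight at the end of a jump
rather than at its start. The logarithm of Remark~\ref{rem:log} then telescopes
with no remainder to estimate.

\begin{theorem}[Fixed-speed bound]\label{thm:fixed}
Let $p_h$, $\gamma$ and $q$ be as in Theorem~\ref{thm:fluid}, and let
$\rho\in(0,1)$. Then all policies $\sigma$ and initial scores $r_0\in[0,1]$
satisfy
\[
\mathcal J(\sigma,r_0)\;\le\;V_\rho:=V+\frac{\rho}{(1-\rho)\gamma}.
\]
\end{theorem}

\begin{proof}
Put $c:=(1-\rho)V_\rho=(1-\rho)V+\rho/\gamma$. Fix a score $r$ and a pure
action $u\in\{0,1\}$. The score moves to $r':=(1-\rho)r+\rho(1-u)$ with some
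probability $P$ and otherwise stays at $r$, so $\rho\,b(r,u)=P(r'-r)$. Since
$\nu$ is affine with values in $(0,1]$,
\[
(1-\rho)\nu(r)\le\nu(r')\le(1-\rho)\nu(r)+\rho .
\]
Multiplying the upper bound by $q(r)/D(r)$ gives $\nu(r')q(r)/D(r)\le c$.
Together with the lower bound, this shows that
\[
\frac{q(r)}{D(r)}\le\frac{c}{\nu(r')}\le\frac{V_\rho}{\nu(r)} .
\]
Thus \eqref{eq:key} holds with $w=c/\nu(r')$ and with $V_\rho$ in place of $V$.
Using $1-1/z\le\log z$,
\[
\pi(r,u)-V_\rho\;\le\;-\frac{c\,b(r,u)}{\nu(r')}
=\frac{cP}{k\rho}\Bigl(1-\frac{\nu(r)}{\nu(r')}\Bigr)
\;\le\;\frac{cP}{k\rho}\log\frac{\nu(r')}{\nu(r)} .
\]
In other words,
\[
\E[a_t\mid\mathcal F_t]-V_\rho\;\le\;
\frac{c}{k\rho}\,\E\bigl[\log\nu(r_{t+1})-\log\nu(r_t)\mid\mathcal F_t\bigr]
\]
when $u_t\in\{0,1\}$. Both sides are affine in $u_t$, so the inequality holds
for all $u_t\in[0,1]$. Take expectations and sum over $t<T$. The right side
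telescopes and is bounded uniformly in $T$, which proves the claim.
\end{proof}

In particular $\mathcal J\le V+2\rho/\gamma$ for every $\rho\in(0,1)$, by the
theorem if $\rho\le\frac12$ and because $\mathcal J\le1$ otherwise. The theorem
covers identical receivers who buy exactly when the score passes a cutoff. The
bound in \cite{ae2026} does not apply to them, since it needs a Lipschitz
purchase rule.

\subsection{The Best Operating Level}

Neither proof needs to know where $V$ is attained. For the rule
\eqref{eq:logit}, distrust also gives a quick route to the answer found in
\cite[Lemma~2]{ae2026}.

\begin{proposition}[Best level]\label{prop:level}
Let $q$ be given by \eqref{eq:logit}, let $\gamma<1$, and put
$B:=kM-\gamma(1-p_h)$. The unique maximizer of $\bar\pi$ is
$r_{\bar\pi}=(1-\nu^*)/k$, where $\nu^*$ is the point of $[p_h\gamma,1]$
nearest to
\[
\nu_0:=\sqrt{\frac{p_h\gamma\max\{B,0\}}{1-\gamma}} .
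\]
In the fluid model, the constant lying rate $\hat u(r_{\bar\pi})$ has long-run
sales rate $V$ from every initial score.
\end{proposition}

\begin{proof}
Substituting $r=(1-\nu)/k$ gives
\[
\frac{k^2p_hM}{\bar\pi}
=\frac{\bigl[(1-\gamma)\nu+\gamma(1-p_h)\bigr]\bigl[(1-p_h)\nu+p_hB\bigr]}{\nu}
=\text{const}+(1-p_h)\Bigl[(1-\gamma)\nu+\frac{p_h\gamma B}{\nu}\Bigr].
\]
If $B\le0$, the last bracket is strictly increasing in $\nu>0$. If $B>0$, it
equals $(1-\gamma)\bigl[(\sqrt\nu-\nu_0/\sqrt\nu)^2+2\nu_0\bigr]$, which
strictly decreases up to $\nu_0$ and strictly increases afterwards. In both
cases its unique minimizer on $[p_h\gamma,1]$ is $\nu^*$.

Under the constant rate $\hat u(r_{\bar\pi})$, the drift is affine in $r$,
vanishes at $r_{\bar\pi}$, and has slope at most $-(1-p_h)\gamma$. Hence
$r(t)\to r_{\bar\pi}$, and $\pi\to V$ by continuity of $q$.
\end{proof}

\section{Numerical Comparison}\label{sec:numerical}

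For the rule \eqref{eq:logit}, \cite[Corollary~1]{ae2026} states that
\[
\mathcal J(\sigma,r_0)\le V+\frac{C_\chi}{2}\rho,
\qquad
C_\chi=\frac{1-p_h}{\gamma p_hM}+\frac{1-\gamma}{\gamma^2}.
\]
Table~\ref{tab:constants} evaluates this error term and that of
Theorem~\ref{thm:fixed}. Ours is smaller at the default parameters of
\cite{ae2026}, shown in the first row, and its advantage grows when tolerance
is low or detection is rare. The last row shows that theirs can be the smaller
one. Theorem~\ref{thm:fixed} therefore recovers the $O(\rho)$ conclusion of
their corollary for all parameter values, but not always its constant.

\begin{table}[h]
\centering
\caption{The two upper bounds on $\mathcal J-V$ at $p_h=0.3$ and $\rho=0.05$,
computed from their formulas.}
\label{tab:constants}
\begin{tabular}{@{}cccc@{}}
\toprule
$\gamma$ & $M$ & $C_\chi\rho/2$ & $\rho/((1-\rho)\gamma)$\\
\midrule
0.3 & 1   & 0.389 & 0.175\\
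0.3 & 0.4 & 0.681 & 0.175\\
0.1 & 1   & 2.833 & 0.526\\
0.8 & 1   & 0.081 & 0.066\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The fluid-limit theorem of Arcaklioglu and Eksin follows from the single
inequality \eqref{eq:key}. It uses two facts about receivers: they buy with
probability at most one, and no stationary level earns more than $V$. Since
nothing else about demand enters, the same inequality bounds the stochastic
model without any smoothness assumption.

\appendix
\section{Order of the Fixed-Speed Bound}

\begin{proposition}
Suppose $\rho\le\gamma/100$ and $p_h\le\rho/(10\gamma)$. Let $\tau:=1-\rho$ and
$q(r)=\mathbf 1\{r\ge\tau\}$, and let $\sigma$ be the threshold policy
$u_t=\mathbf 1\{r_t\ge\tau\}$. Then
$\mathcal J(\sigma,\tau)\ge V+0.3\,\rho/\gamma$.
\end{proposition}

\begin{proof}
For $r\ge\tau$ we have $\hat u(r)\le\rho/\gamma$, so
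$V\le p_h+\rho/\gamma\le1.1\,\rho/\gamma$.

Under $\sigma$ a sale occurs exactly when $r_t\ge\tau$. Let $A$ be the expected
number of such periods before $T$. Over the same horizon, the expected number
of detected lies is $(1-p_h)\gamma A$ and the expected number of disclosures is
$(1-p_h)(T-A)$. After a detected lie $1-r\le2\rho$, and each disclosure
multiplies $1-r$ by $1-\rho$. Hence at most $n:=\lceil(\log2)/\rho\rceil$
disclosures bring the score back to $[\tau,1]$. Since $r_0=\tau$, on every path
the number of disclosures is at most $n$ times the number of detected lies.
Therefore $T-A\le n\gamma A$, and
\[
\frac AT\;\ge\;\frac1{1+n\gamma}\;\ge\;
\frac{\rho/\gamma}{\log2+\rho+\rho/\gamma}\;\ge\;
\frac{\rho/\gamma}{\log2+0.02}\;\ge\;1.4\,\frac\rho\gamma .
\qedhere
\]
\end{proof}

\end{document}
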